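# Agnostic Policy Search in Arbitrary MDPs with Low-Rank Structure Along the Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical guarantees for policy search with a restart distribution require the policy class $\Pi$ to be closed under policy improvement. Krishnamurthy, Li and Sekhari removed this requirement using a local simulator, for Block MDPs in which the restart distribution dominates every transition. We show that no assumption on the MDP as a whole is needed. Suppose that the restart distribution covers one comparator $\pi^*\in\Pi$ with coefficient $C$. Suppose also that, on the state-action pairs visited by $\pi^*$, the action-value functions of $\Pi$ lie within root mean square error $\eta$ of an unknown $d$-dimensional space. With $A$ actions and horizon $H$, our algorithm finds a policy whose value is within $\tilde O(AH\sqrt C\,\eta)$ of that of $\pi^*$, using $\tilde O(d^2\,\mathrm{poly}(C,A,H,1/\eta)\log|\Pi|)$ episodes. It is given no features, value class or model class, and it is not told which pairs have low rank. We also prove that the dependence on $d$ must be at least linear, and that exponentially many episodes can be necessary when $d=1$ and $\eta=1/\sqrt C$. The main tool is a convex reweighting of the observed values that detects all approximately low-rank subsets of rows simultaneously.

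## 1 Introduction

In agnostic policy search, a learner is given a class $\Pi$ of policies for a Markov decision process (MDP) with a very large state space, and must compete with the policies in that class. Without further help, the worst-case number of episodes is at least of order $\min\{|\Pi|,A^H\}$, where $A$ is the number of actions and $H$ is the horizon [4, 5].

The classical remedy is a *restart distribution* $\mu$ that covers the states visited by a good policy [1, 2]. The resulting guarantees also require *policy completeness*, meaning that $\Pi$ contains the greedy improvement of each of its members. This requirement has no counterpart in agnostic supervised learning.

Krishnamurthy, Li and Sekhari [3] showed that completeness cannot be dropped when only restarts are available. They then added a *local simulator*, which can return to any state seen before, and called the combination *hybrid resets*. In this model they obtained a polynomial bound for Block MDPs under *pushforward concentrability*, which asks that $\mu$ dominate the next-state law of every state-action pair. They left open whether the result extends to low-rank MDPs, and whether ordinary concentrability suffices.

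Both the Block MDP condition and pushforward concentrability constrain the entire environment, including regions that a good policy never enters. We therefore study a more demanding question. *In an arbitrary MDP, can one compete with a policy under conditions imposed only on the state-action pairs that this policy visits?*

**Low Rank Along the Comparator.** Consider the matrix with a row for each state-action pair $z$, a column for each $\pi\in\Pi$, and entries $Q^\pi(z)$. We assume that the rows visited by a comparator $\pi^*$ form an approximately low-rank submatrix. The other rows are unrestricted, and they may carry most of the mass of $\mu$. The learner knows neither the factors nor the good rows, and it can afford to estimate only a vanishing fraction of the columns.

**Our Contributions.** We answer the question affirmatively. Approximate low rank along one covered comparator gives polynomial sample complexity in every MDP (Theorem 4). In particular, it suffices that the comparator's own transitions have low rank, or have bounded $\chi^2$-divergence from some unknown distribution (Corollary 5). The theorem also covers deterministic systems with no transition densities. Low-rank MDPs under ordinary concentrability are a special case.

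The approximation error is amplified by $\sqrt C$, and its amplification does not depend on $d$. Theorem 2 shows that this power of $C$ is optimal, and that concentrability alone is insufficient.

| Access | Assumptions | Episodes |
|---|---|---|
| Hybrid | $\pi^*$ covered; values have rank $d$ along $\pi^*$ (Corollary 5) | $\tilde O(d^2\,\mathrm{poly})$ |
| Hybrid | $\pi^*$ covered; its own transitions are $K$-smooth (Corollary 5) | $\tilde O(K^2\,\mathrm{poly})$ |
| Hybrid | All of $\Pi$ covered; $d=1$, $\eta=C^{-1/2}$ (Theorem 2) | $\Omega(2^H)$ |
| Restarts | Coverage and policy completeness [1, 2] | $\mathrm{poly}$ |
| Hybrid | Block MDP with $S$ latent states; pushforward concentrability $C$ [3] | $S^{O(1)}\mathrm{poly}$ |
| Online | Every policy induces a chain of rank $d$ [4] | $(AH)^{O(d)}\mathrm{poly}$ |

*Table 1. Our bounds and earlier ones. Here $\mathrm{poly}$ is a polynomial in $C,A,H,1/\epsilon$ and $\log\lvert\Pi\rvert$, and $\epsilon$ is the target suboptimality.*

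## 2 Related Work

**Agnostic Policy Search.** The closest work is [3]. From it we take the access model, and the idea of testing a model built on sampled states against rollouts of selected policies. Its algorithm decodes latent states, which need not exist here. Sekhari et al. [4] show that online learning takes a number of episodes exponential in the rank. Jia et al. [6] characterize the worst case over all MDPs with a simulator, which is exponential for many classes. Li [7] studies restarts without a local simulator when $\Pi$ contains an optimal policy.

**Function Approximation.** Pushforward conditions appear in [8, 9], together with a realizable value class. Low-rank MDPs with unknown features can be learned given a class containing the features [10]. With known features and no coverage, misspecification is amplified by roughly $\sqrt d$ [11, 12]. Our learner receives only $\Pi$.

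**Low-Rank Value Matrices.** Sam, Chen and Yu [13] complete state-by-action matrices using a generative model, at a cost linear in the number of states. They prevent exponential growth of the error in $H$ by supplying the low-rank step with unbiased estimates, such as rollout returns of the current policy. We use the same device: every matrix entry that we record is an average of rollout returns.

**Occupancy Weights and Reweighting.** Our planning step is a sampled form of the occupancy linear program [14], with flow conservation tested against selected functions as in minimax weight learning [15]. Our row scores are a regularized variant of Tyler's estimator [16] and Forster's transform [17]. Hardt and Moitra [18] used the associated convex program for robust subspace recovery. Determinant potentials are standard in linear bandits [19]. What we need beyond these works is a sequential prediction guarantee that holds for all low-rank subsets of rows at once (Lemmas 6 and 7).

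## 3 Preliminaries

We consider an MDP with disjoint measurable layers $\mathcal X_1,\dots,\mathcal X_H$, where $H\ge2$. It has $A$ actions, transition kernel $P$, mean reward $r$ and initial distribution $p_1$. Rewards are nonnegative, and their sum along any trajectory from any state is at most one.

The class $\Pi$ is a finite set of Markov policies, which may be stochastic. We write $V^\pi$ and $Q^\pi$ for the value and action-value functions, with $V^\pi=0$ after layer $H$, and we set $J(\pi)=\mathbb E_{x\sim p_1}V^\pi(x)$. The symbol $p_h^\pi$ denotes the law of $(x_h,a_h)$ under $\pi$, and also its state marginal. We abbreviate $p_h^{\pi^*}$ to $p_h^*$.

The learner has hybrid resets. An *episode* is a partial trajectory started from a draw of $p_1$, from a draw of a restart distribution $\mu_h$ on $\mathcal X_h$, or from any previously observed state. Sample complexity counts episodes.

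**Notation.** For functions $\omega,f$ on a finite set, let $\langle\omega,f\rangle=\sum_z\omega(z)f(z)$. For $\omega\ge0$, let $|\omega|=\sum_z\omega(z)$. Norms and distances in $\mathbb R^t$ are Euclidean, and logarithms are natural. The notation $\tilde O$ hides logarithms of parameters other than $|\Pi|$ and $\delta$.

## 4 Information Theoretic Lower Bound

We first show that coverage alone is insufficient. Fix integers $C\ge2$ and $N\le2^{H-1}$, and a large multiple $S$ of $C$. There are two actions. Each layer is a copy of $[S]$, and $\mu_h$ is uniform. The class $\Pi$ consists of $N$ fixed action sequences that are distinct in their first $H-1$ entries.

Draw independently and uniformly a policy $\pi^*\in\Pi$, a set $G\subset[S]$ of size $S/C$, and permutations $\sigma_{h,a}$ of $[S]$. For $h<H$, action $a$ moves state $x$ to $\sigma_{h,a}(x)$. The only reward is $\mathbf 1\{x_H\in G\}$. The initial distribution is uniform on the states that $\pi^*$ carries into $G$.

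**Lemma 1.** *Every instance has $J(\pi^*)=1$ and $p_h^\pi\le C\mu_h$ for all $h$ and all $\pi\in\Pi$. With probability $1-o(1)$ as $S\to\infty$, it also has $\mathrm{Var}_{z\sim p_h^*}Q^\pi(z)\le1/C$ for all $h$ and all $\pi\in\Pi$.*

The proof is in Appendix A.

**Theorem 2.** *Let $S$ be sufficiently large in terms of $C,H,N$. Suppose an algorithm uses at most $q$ episodes and, on every instance with the properties in Lemma 1, returns a policy of value at least $7/8$ with probability at least $3/4$. Then $q>N/8-1$. The returned policy need not belong to $\Pi$.*

*Proof.* Suppose $q+1\le N/8$. Append one episode that runs the returned policy $\hat\pi$ from $p_1$.

Expose the instance only as it is needed. To draw from $p_1$, draw an element of $G$ and expose its path backwards under $\pi^*$. At most $k=2(q+1)H$ states are exposed in total. Each new draw has probability $O(kC/S)$ of meeting an exposed state, and is otherwise uniform among the unexposed states of its layer. A new last-layer state that was not drawn from $G$ belongs to $G$ with conditional probability $1/C+O(k/S)$.

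Up to total variation $O(k^2C/S)$, the interaction is therefore the following forest process. Every draw from $p_1$ or $\mu_h$ creates a new root, and every new action at a node creates a new child. Nodes have independent uniform labels. Last-layer nodes have independent Bernoulli$(1/C)$ rewards, except that a node reached from a $p_1$-root by the actions of $\pi^*$ has reward one.

Consider the null process in which this exception is removed. The two processes can be coupled to agree until an exceptional node is reached. The null transcript is independent of $\pi^*$, and it reaches at most $q+1$ last-layer nodes. Hence the coupling fails with probability at most $(q+1)/N$. In the null process, the appended episode has expected reward $1/C$. Thus

$$\mathbb E J(\hat\pi)\le \frac1C+\frac{q+1}N+o(1)\le\frac58+o(1).$$

The assumed guarantee and Lemma 1 give $\mathbb EJ(\hat\pi)\ge21/32-o(1)$, a contradiction. ∎

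In this construction, the values of the policies tried so far say almost nothing about the values of the next one. A rank condition rules this out.

## 5 Assumptions

Both of our assumptions refer to one comparator $\pi^*\in\Pi$, which need not be the best policy in $\Pi$.

**Assumption 1 (Single-Policy Concentrability).** The state marginals satisfy $p_h^*\le C\mu_h$ for $2\le h\le H$.

**Assumption 2 (Approximate Low Rank Along the Comparator).** For each $2\le h\le H$, there are a map $\phi_h$ from state-action pairs to $\mathbb R^d$ and vectors $\theta_h^\pi\in\mathbb R^d$ such that

$$\mathbb E_{z\sim p_h^*}\big(Q^\pi(z)-\phi_h(z)^\top\theta_h^\pi\big)^2\le\eta^2\qquad\text{for all }\pi\in\Pi .$$

The factors are unknown. We impose no bound on their norms, incoherence or conditioning. Although Assumption 2 mentions every policy, it follows from conditions on the comparator's transitions alone.

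**Proposition 3.** *The following hold for every class $\Pi$ and every reward function.*

*(a) Suppose that, for each $h<H$, the laws $P(\cdot\mid z)$ lie in a $k$-dimensional space of finite signed measures for $p_h^*$-almost every $z$. Then Assumption 2 holds with $d=k+1$ and $\eta=0$.*

*(b) Call the transitions of $\pi^*$ $K$-smooth if, for each $h<H$, some probability measure $\beta_h$ satisfies*

$$\mathbb E_{z\sim p_h^*}\int\Big(\frac{dP(\cdot\mid z)}{d\beta_h}\Big)^2d\beta_h\le K .$$

*In this case Assumption 2 holds for every $\eta>0$, with $d=\lfloor K/\eta^2\rfloor+1$.*

The proof is in Appendix B.

**Discussion of Assumptions.** Part (a) includes every low-rank MDP. For a deterministic comparator, it follows from the assumption of [4] imposed on that one policy. Pushforward concentrability, $P(\cdot\mid z)\le C\mu_{h+1}$ for all $z$ in layer $h$, implies both Assumption 1 and part (b) with $K=C$.

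Neither part is affected by changing the transitions at pairs that $\pi^*$ does not visit. For example, let $x_{h+1}=f_h(x_h,a_h)+\mathcal N(0,\sigma^2I)$ with $f_h$ arbitrary. For any reference points $\bar x_h$, part (b) holds with

$$K=\max_h\mathbb E_{z\sim p_h^*}\exp\big(\|f_h(z)-\bar x_h\|^2/\sigma^2\big).$$

This is small if the comparator tracks a reference trajectory to within the noise level. Other policies may drive the system arbitrarily far away, so that no distribution dominates all transitions up to a finite factor.

Assumption 2 can also hold without any noise in the dynamics. Suppose a hidden state in a bounded subset of $\mathbb R^k$ is observed through an unknown injective map. Let each action apply an affine map, let rewards be affine, and let $\Pi$ consist of action sequences. Then Assumption 2 holds with $d=k+1$ and $\eta=0$.

## 6 Algorithm

The occupancy measure of a policy conserves flow: the distribution leaving one layer equals the distribution on the next. Our algorithm places weights on sampled states and seeks a policy and weights with high reward. It checks conservation against the estimated action values of the policies tried earlier. If the chosen policy is worse than its weights suggest, then its own action values violate conservation and supply a new check.

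In an arbitrary MDP this could continue for exponentially many rounds, because the weights can keep moving to rows on which each new column is unpredictable. We therefore give every row a *score*, which measures how poorly the other rows explain it, and we bound the total weighted score.

### 6.1 Formal Algorithm Statement

**Hyperparameters:** Given $C\ge1$, an integer $d\ge1$ and $\eta,\delta\in(0,1)$, set

$$\Lambda=\log(e/\eta),\qquad \lambda=4CA^2H\Lambda,\qquad \gamma=H\sqrt C\,\eta,\qquad T=\lceil\lambda d/\eta^2\rceil,$$

$$L=\log(20HT|\Pi|/\delta),\qquad n=\lceil CTL/\eta^2\rceil,\qquad m=\lceil\eta^{-2}\rceil .$$

**Initialize:** For each $h$, draw independent states $x_{h1},\dots,x_{hn}$, from $p_1$ if $h=1$ and from $\mu_h$ otherwise. From each pair $(x_{hi},a)$, draw $m$ independent transitions $(r_{hiaj},x'_{hiaj})$, $j\in[m]$. The row set $Z$ has two kinds of elements, each with a capacity $\rho$.

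- A *restart row* $(h,i,a)$, for $h\ge2$, represents the pair $(x_{hi},a)$ and has $\rho=C/n$.
- A *successor row* $(h,i,a,j,a')$, for $h<H$, represents the pair $(x'_{hiaj},a')$ and has $\rho=C/(nm)$.

Thus $|\rho|\le2CA^2H$. We regard functions of state-action pairs as functions on $Z$. For $\pi\in\Pi$ and $w\in[0,C]^{H\times n}$, define

$$\omega_{\pi,w}(h,i,a)=\frac{w_{hi}\,\pi(a\mid x_{hi})}n,\qquad 
\omega_{\pi,w}(h,i,a,j,a')=\frac{w_{hi}\,\pi(a\mid x_{hi})\,\pi(a'\mid x'_{hiaj})}{nm}.$$

Then $0\le\omega_{\pi,w}\le\rho$ on $Z$. The weighted reward, and the flow imbalance on a function $f$, are

$$R_{\pi,w}=\sum_{h,i,a,j}\frac{w_{hi}\,\pi(a\mid x_{hi})}{nm}\,r_{hiaj},$$

$$D_{\pi,w}(f)=\sum_{\text{successor }z}\omega_{\pi,w}(z)f(z)-\sum_{\text{restart }z}\omega_{\pi,w}(z)f(z).$$

For $t=1,\dots,T$:

- **Step 1:** Compute the scores $s_{t-1}:Z\to[\eta^2,1]$ from the earlier columns $y_1,\dots,y_{t-1}$, as in Section 6.2.

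- **Step 2:** Choose $(\pi_t,w_t)$ to maximize $R_{\pi,w}$ over $\pi\in\Pi$ and $w\in[0,C]^{H\times n}$, subject to

$$w_{1i}=1\ \text{ for all }i,\qquad \frac1n\sum_iw_{hi}\le2\ \text{ for all }h,\tag{C1}$$

$$|D_{\pi,w}(y_k)|\le3\gamma/\sqrt T\quad\text{for all }k<t,\tag{C2}$$

$$\langle\omega_{\pi,w},s_{t-1}\rangle\le21H\eta^2 .\tag{C3}$$

  If no pair is feasible, take any policy and $w_t\equiv1$.

- **Step 3:** For every $z\in Z$, let $y_t(z)$ be the average return of $m$ fresh rollouts that start with the pair represented by $z$ and then follow $\pi_t$. Let $\hat J_t$ be the average return of $n$ fresh episodes of $\pi_t$ from $p_1$.

**Output:** the policy $\hat\pi=\pi_t$ with the largest $\hat J_t$.

### 6.2 Scoring Subroutine

Write $y_{\le t}(z)=(y_1(z),\dots,y_t(z))$. For $s\in[\eta^2,1]^Z$, define

$$M_t(s)=I_t+\frac1\lambda\sum_z\frac{\rho(z)}{s(z)}\,y_{\le t}(z)\,y_{\le t}(z)^\top,$$

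$$F_t(s)=\lambda\log\det M_t(s)+T\sum_z\rho(z)\big(s(z)+\log s(z)\big),$$

with $\det M_0=1$. The score vector $s_t$ is the minimizer of $F_t$.

Raising a row's score reduces its contribution to the determinant, at a price set by the second term. Appendix C shows that $F_t$ is strictly convex in $\log s$. Each round therefore solves one convex program, followed by one linear program for each policy.

## 7 Main Results

**Theorem 4.** *Consider any MDP, any restart distributions and any finite class $\Pi$. Let $\pi^*\in\Pi$ satisfy Assumptions 1 and 2 with the parameters $C,d,\eta$ given to the algorithm. With probability at least $1-\delta$, the output $\hat\pi\in\Pi$ satisfies*

$$J(\hat\pi)\ge J(\pi^*)-31\,AH\eta\sqrt{C\log(e/\eta)} .$$

*The number of episodes is $O\big(d^2C^3A^6H^3\Lambda^2L/\eta^{10}\big)$.*

The algorithm does not depend on $\pi^*$. It therefore competes with the best policy that satisfies the two assumptions, whatever the rest of the class does.

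**Corollary 5.** *Let $\pi^*\in\Pi$ satisfy Assumption 1, and let $\epsilon\in(0,1)$. In each of the following cases, the algorithm achieves $J(\hat\pi)\ge J(\pi^*)-\epsilon$ with probability at least $1-\delta$.*

*(a) If Assumption 2 holds with $\eta=0$, it uses $\tilde O\big(d^2C^8A^{16}H^{13}\epsilon^{-10}\log(|\Pi|/\delta)\big)$ episodes. This includes comparators whose transitions have rank $d-1$.*

*(b) If the transitions of $\pi^*$ are $K$-smooth, it uses $\tilde O\big(K^2C^{10}A^{20}H^{17}\epsilon^{-14}\log(|\Pi|/\delta)\big)$ episodes.*

*Proof.* Apply Theorem 4 and Proposition 3 with $\eta=c\epsilon\big/\big(AH\sqrt{C\log(eCAH/\epsilon)}\big)$, for a small absolute constant $c$. ∎

**Comparison to Theorem 2.** By Lemma 1, the hard instances satisfy Assumption 2 with the constant feature, so $d=1$ and $\eta=C^{-1/2}$. They also satisfy it with $d=N$ and $\eta=0$, by taking the functions $Q^\pi$ themselves as features. In the first case the error bound of Theorem 4 exceeds one. In the second case its sample bound exceeds $N$.

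### 7.1 Discussion of Optimality

The factor $\sqrt C$ in the error cannot be replaced by $C^{1/2-c}$ for any $c>0$, even at the expense of other polynomial factors in $A$ and $H$. To see this, take $N=2^{H-1}$, $\eta=C^{-1/2}$ and $C=H^k$ for a large constant $k$. The improved error would fall below $1/8$ with $\mathrm{poly}(H)$ episodes, contradicting Theorem 2.

Taking $C=2$ and $N=d\le2^{H-1}$ shows that $\Omega(d)$ episodes are necessary when $\eta=0$. Our upper bound is quadratic in $d$. We do not claim that its other exponents are sharp.

Both kinds of reset are needed. The exponential lower bounds of [3], for either kind alone, use Block MDPs with few latent states, to which Proposition 3(a) applies.

### 7.2 Proof Sketch

The first two lemmas are deterministic and hold for arbitrary columns $y_1,\dots,y_T\in[0,1]^Z$. The first says that every approximately low-rank subset of rows has small scores.

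**Lemma 6.** *For every $0\le t\le T$, every $0\le\omega\le\rho$ and every subspace $U\subseteq\mathbb R^t$,*

$$\langle\omega,s_t\rangle\le\eta^2|\omega|+\frac1T\sum_z\omega(z)\,\mathrm{dist}^2\big(y_{\le t}(z),U\big)+\frac{\lambda\dim U}T .$$

The second says that, in some round, one linear predictor is accurate on every subset with small scores.

**Lemma 7.** *There are $t\in[T]$ and $c\in\mathbb R^{t-1}$ with $\|c\|^2\le2$ such that the residual $\Delta=y_t-\sum_{k<t}c_ky_k$ satisfies, for all $0\le\omega\le\rho$,*

$$\Big(\sum_z\omega(z)\,|\Delta(z)|\Big)^2\le4\lambda\Big(\langle\omega,s_{t-1}\rangle+\frac\lambda T\Big).$$

The third lemma collects the sampling estimates. Let $w^*_{1i}=1$, and for $h\ge2$ let $w^*_{hi}=(dp_h^*/d\mu_h)(x_{hi})\in[0,C]$. We abbreviate the subscripts $(\pi^*,w^*)$ and $(\pi_t,w_t)$ to $*$ and $t$.

**Lemma 8.** *Under Assumptions 1 and 2, the following hold together with probability at least $1-\delta$.*

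1. *For all $\pi\in\Pi$ and all $w\in[0,C]^{H\times n}$ satisfying (C1), $\ |R_{\pi,w}+D_{\pi,w}(Q^\pi)-J(\pi)|\le2\gamma$.*
2. *The pair $(\pi^*,w^*)$ is feasible in every round, and $|D_*(Q^{\pi^*})|\le\gamma$.*
3. *For every $t$, $\ |D_t(y_t-Q^{\pi_t})|\le\gamma$ and $|\hat J_t-J(\pi_t)|\le\eta$.*

By parts 1 and 2, the chosen policy can be much worse than $\pi^*$ only if $|D_t(Q^{\pi_t})|$ is large. In the round supplied by Lemma 7, the new column is a combination of earlier columns plus a residual. Constraint (C2) controls the combination, and (C3) controls the residual. All layers are treated in one matrix, so no estimation error is passed from layer to layer. Appendices C and D give the full proofs.

**Sample Complexity Calculation.** There are at most $2nmA^2H$ rows, and each receives $m$ rollouts in each of $T$ rounds. This bound also dominates the other sampling costs. The total is $O(A^2Hnm^2T)=O(CA^2HLT^2/\eta^6)$, and substituting $T$ gives the bound in Theorem 4.

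## 8 Conclusion

With hybrid resets, policy completeness can be replaced by approximate low rank on the pairs that one covered policy visits. Nothing else about the MDP needs to be assumed, and the tolerated error has the optimal power of the coverage coefficient. The result is statistical: the algorithm enumerates $\Pi$, and its polynomial exponents are large. It remains open whether the rate $\epsilon^{-2}$ and a linear dependence on $d$ are attainable.

## Appendix A. Proof of Lemma 1

By construction $J(\pi^*)=1$. Under any fixed action sequence, the state in each layer is uniform on a set of size $S/C$, which proves coverage.

Let $G_h$ be this set for $\pi^*$, so that $G_H=G$. In layer $H$, we have $Q^\pi=1$ on $G$. For $h<H$ and $z\sim p_h^*$, the variable $Q^\pi(z)$ has the law of $\mathbf 1\{\tau(x')\in G\}$. Here $x'$ is uniform on $G_{h+1}$, and $\tau$ is the composition of the permutations that $\pi$ uses at steps $h+1,\dots,H-1$.

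If $\pi$ agrees with $\pi^*$ at these steps, the variable equals one. Otherwise, choose a step where they differ, and condition on everything except the permutation that $\pi$ uses there. This fixes $G$ and $G_{h+1}$ and leaves $\tau$ uniform. The hypergeometric fraction $p=|\tau(G_{h+1})\cap G|/|G|$ has mean $1/C$ and variance at most $C/S$.

The variance of $Q^\pi(z)$ is $p(1-p)$, which thus converges in probability to $(1/C)(1-1/C)<1/C$. A union bound over the $HN$ pairs $(h,\pi)$ finishes the proof. ∎

## Appendix B. Proof of Proposition 3

We have $Q^\pi(z)=r(z)+\int V^\pi\,dP(\cdot\mid z)$. Use $r$ as one feature. This is all that layer $H$ requires.

For (a), write $P(\cdot\mid z)=\sum_{j\le k}\varphi_j(z)\psi_j$ in a basis $\psi_1,\dots,\psi_k$. The features $\varphi_j$, with coefficients $\int V^\pi d\psi_j$, represent the integral exactly.

For (b), consider the operator $V\mapsto\int V\,dP(\cdot\mid z)$ from $L^2(\beta_h)$ to $L^2(p_h^*)$. Its squared Hilbert–Schmidt norm is at most $K$, so at most $K/\eta^2$ of its singular values exceed $\eta$. Use the corresponding left singular functions as features. The remaining part of the operator has norm at most $\eta$, and $\|V^\pi\|_{L^2(\beta_h)}\le1$. ∎

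## Appendix C. Proofs of Lemmas 6 and 7 (Row Scores)

**Convexity.** Put $u=\log s$ and $v_z=\sqrt{\rho(z)/\lambda}\;y_{\le t}(z)$. By the Cauchy–Binet formula,

$$\det M_t(s)=\sum_{B\subseteq Z}\det\big[(v_z^\top v_{z'})_{z,z'\in B}\big]\exp\Big(-\sum_{z\in B}u(z)\Big).$$

The coefficients are nonnegative, and the empty set contributes one. Hence $\log\det M_t$ is convex in $u$, and

$$F_t=(\text{a smooth convex function of }u)+T\sum_z\rho(z)e^{u(z)} .\tag{1}$$

*Proof of Lemma 6.* For $t=0$ we have $s_0\equiv\eta^2$, and the claim is immediate. Otherwise write $s=s_t$, $M=M_t(s)$ and $y=y_{\le t}$. Then

$$\frac{\partial F_t}{\partial s(z)}=\rho(z)\Big(T+\frac T{s(z)}-\frac{y(z)^\top M^{-1}y(z)}{s(z)^2}\Big).$$

If $s(z)>\eta^2$, optimality forces this derivative to be nonpositive, so $y(z)^\top M^{-1}y(z)\ge Ts(z)$. For every row, therefore,

$$s(z)\le\eta^2+\frac1T\|M^{-1/2}y(z)\|^2 .\tag{2}$$

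Let $E$ be the orthogonal projection onto $M^{-1/2}U$. Since $M\succeq I$, the map $M^{-1/2}$ does not increase distances. Hence

$$\|M^{-1/2}y(z)\|^2\le\|EM^{-1/2}y(z)\|^2+\mathrm{dist}^2(y(z),U).\tag{3}$$

Since $\omega\le\rho\le\rho/s$ and $\sum_z(\rho(z)/s(z))\,y(z)y(z)^\top=\lambda(M-I)$,

$$\sum_z\omega(z)\|EM^{-1/2}y(z)\|^2\le\lambda\,\mathrm{tr}\big(E(I-M^{-1})\big)\le\lambda\dim U .\tag{4}$$

Sum (2) against $\omega$ and apply (3) and (4). ∎

*Proof of Lemma 7.* Let $\Psi_t=F_t(s_t)$. We have $\Psi_0\ge-2T|\rho|\log(1/\eta)$. Evaluating $F_T$ at $s\equiv1$ and using $\log\det M\le\mathrm{tr}(M-I)$ gives $\Psi_T\le2T|\rho|$. Thus

$$\Psi_T-\Psi_0\le2T|\rho|\Lambda\le T\lambda .$$

Choose $t\in[T]$ with $\Psi_t-\Psi_{t-1}\le\lambda$, and write

$$\Psi_t-\Psi_{t-1}=\big[F_t(s_t)-F_{t-1}(s_t)\big]+\big[F_{t-1}(s_t)-F_{t-1}(s_{t-1})\big].$$

By the Schur complement formula, the first bracket is $\lambda$ times the logarithm of

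$$\frac{\det M_t(s_t)}{\det M_{t-1}(s_t)}=1+\min_{c\in\mathbb R^{t-1}}\Big\{\|c\|^2+\frac1\lambda\sum_z\frac{\rho(z)}{s_t(z)}\Big(y_t(z)-\sum_{k<t}c_ky_k(z)\Big)^2\Big\}.$$

Both brackets are nonnegative, so each is at most $\lambda$. The displayed minimum is then at most $e-1<2$, and the minimizing $c$ satisfies

$$\|c\|^2\le2,\qquad\sum_z\frac{\rho(z)}{s_t(z)}\Delta(z)^2\le2\lambda .\tag{5}$$

For the second bracket, use (1) and the first-order optimality of $\log s_{t-1}$. They give

$$F_{t-1}(s_t)-F_{t-1}(s_{t-1})\ge T\langle\rho,b\rangle,\qquad b=s_t-s_{t-1}-s_{t-1}\log\frac{s_t}{s_{t-1}}\ge0 .$$

Since $\log v\le v/2$ for $v>0$, we also have $b\ge s_t/2-s_{t-1}$. For $0\le\omega\le\rho$, it follows that

$$\langle\omega,s_t\rangle\le2\langle\omega,s_{t-1}\rangle+2\langle\rho,b\rangle\le2\big(\langle\omega,s_{t-1}\rangle+\lambda/T\big).\tag{6}$$

By Cauchy–Schwarz,

$$\Big(\sum_z\omega(z)|\Delta(z)|\Big)^2\le\langle\omega,s_t\rangle\sum_z\frac{\rho(z)}{s_t(z)}\Delta(z)^2 .$$

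Substituting (5) and (6) proves the lemma. ∎

## Appendix D. Proofs of Lemma 8 and Theorem 4

We use Hoeffding's inequality and two standard estimates. First, let $X$ be the centered average of $m$ independent $[0,1]$-valued variables, and let $g$ be an independent standard Gaussian. Hoeffding's lemma gives

$$\mathbb Ee^{mX^2}=\mathbb Ee^{\sqrt{2m}\,gX}\le\mathbb Ee^{g^2/4}=\sqrt2 .\tag{7}$$

Second, let $Y$ be the average of $n$ independent $[0,C]$-valued variables with means at most $\eta^2$. Since $e^v\le1+2v$ on $[0,1]$,

$$\mathbb P(Y\ge3\eta^2)\le e^{-3n\eta^2/C}\,\mathbb Ee^{nY/C}\le e^{-n\eta^2/C}\le e^{-TL}.\tag{8}$$

Our parameters satisfy $T\ge2C$ and $\eta\le\gamma/2$.

*Proof of Lemma 8.*

**Step 1: The value identity.** For $\pi\in\Pi$, define $\bar J(\pi)=\frac1n\sum_iV^\pi(x_{1i})$ and

$$\xi^\pi_{hi}=\frac1m\sum_j\sum_a\pi(a\mid x_{hi})\big(r_{hiaj}+V^\pi(x'_{hiaj})\big)-V^\pi(x_{hi}).$$

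Whenever $w_{1i}=1$ for all $i$, expanding the definitions gives

$$R_{\pi,w}+D_{\pi,w}(Q^\pi)=\bar J(\pi)+\frac1n\sum_{h,i}w_{hi}\,\xi^\pi_{hi}.\tag{9}$$

Given the states $x_{hi}$, the variables $\xi_{hi}^\pi$ are independent and satisfy (7). Hence

$$\mathbb P\Big(m\sum_{h,i}(\xi^\pi_{hi})^2>nH\Big)\le(\sqrt2/e)^{nH}\le e^{-L}.$$

Also $|\bar J(\pi)-J(\pi)|\le\eta$, except with probability $2e^{-L}$. Both bounds hold for all $\pi$, except with probability $3|\Pi|e^{-L}$.

Under (C1), we have $\frac1n\sum_{h,i}w_{hi}^2\le2CH$. By Cauchy–Schwarz, the last term of (9) has absolute value at most $\sqrt{2CH}\sqrt{H/m}\le\sqrt2\,\gamma$. Since $\eta+\sqrt2\gamma\le2\gamma$, part 1 follows.

**Step 2: The comparator's weights.** Partition $Z$ into $2(H-1)$ blocks. For each $2\le h\le H$, one block contains the restart rows whose state lies in layer $h$. Another contains the successor rows whose state lies in layer $h$. Under (C1), each block has weight at most $2$, so $|\omega_{\pi,w}|\le4H$.

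Let $B$ be either block of layer $h$, and let $f$ be a fixed $[0,1]$-valued function. Then $\sum_{z\in B}\omega_*(z)f(z)$ is an average over $i\in[n]$ of independent $[0,C]$-valued variables. By the definition of $w^*$, each has mean $\mathbb E_{p_h^*}f$.

Apply Hoeffding's inequality to every block, with $f=1$ and with each $f=Q^\pi$. Except with probability $8H|\Pi|e^{-L}$, all these averages are within $\eta\sqrt{C/(2T)}\le1$ of their means. Then $w^*$ satisfies (C1). The two blocks of each layer have equal means and enter $D_*$ with opposite signs, so

$$|D_*(Q^\pi)|\le\sqrt2\,\gamma/\sqrt T\le\gamma\qquad\text{for all }\pi\in\Pi .\tag{10}$$

Next fix a sequence $(\pi'_1,\dots,\pi'_T)\in\Pi^T$, and let $q(z)=(Q^{\pi'_k}(z))_{k\le T}$. The subspace

$$U_h=\big\{(v^\top\theta_h^{\pi'_k})_{k\le T}:v\in\mathbb R^d\big\}$$

has dimension at most $d$. The function $f=\mathrm{dist}^2(q,U_h)/T$ takes values in $[0,1]$, and Assumption 2 gives $\mathbb E_{p_h^*}f\le\eta^2$.

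Apply (8) to every block and every sequence. The failure probability is at most $2H|\Pi|^Te^{-TL}\le2H|\Pi|e^{-L}$. Outside this event, the bound holds in particular for the sequence that the algorithm chooses. For that sequence, $U=U_2+\dots+U_H$ has dimension at most $dH$, and

$$\sum_z\omega_*(z)\,\mathrm{dist}^2(q(z),U)\le6HT\eta^2 .\tag{11}$$

**Step 3: Rollout noise.** Condition on initial data for which $w^*$ satisfies (C1), and put $\zeta_t=y_t-Q^{\pi_t}$. Given everything before the rollouts of round $t$, the variables $\zeta_t(z)$ are independent centered averages. The weights $\omega_*$ and $\omega_t$ are then fixed, and each satisfies $\sum_z\omega(z)^2\le4HC/n$.

Hoeffding's inequality bounds the probability of a deviation larger than $\gamma/\sqrt T$ by $2\exp(-Hn\eta^2/(2T))\le2e^{-L}$. Except with probability $4Te^{-L}$, therefore,

$$|D_*(\zeta_t)|\le\gamma/\sqrt T\quad\text{and}\quad|D_t(\zeta_t)|\le\gamma/\sqrt T\qquad\text{for all }t.\tag{12}$$

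Similarly, $|\hat J_t-J(\pi_t)|\le\eta$ for all $t$, except with probability $2Te^{-L}$. This proves part 3.

Let $\alpha_z=n\omega_*(z)/C\in[0,1]$. By (7) and Jensen's inequality, the conditional expectation of $\exp(\alpha_zm\zeta_t(z)^2)$ is at most $2^{\alpha_z/2}$. Multiplying over rows and iterating over rounds gives

$$\mathbb E\exp\Big(\frac{nm}C\sum_{t,z}\omega_*(z)\zeta_t(z)^2\Big)\le2^{2nHT/C}.$$

By Markov's inequality, except with probability $(2/e)^{2nHT/C}\le e^{-L}$,

$$\sum_{t,z}\omega_*(z)\zeta_t(z)^2\le2HT/m\le2HT\eta^2 .\tag{13}$$

**Step 4: Feasibility.** Constraint (C1) was verified in Step 2. Inequalities (10) and (12) give (C2) for $(\pi^*,w^*)$. Inequalities (11) and (13) give

$$\sum_z\omega_*(z)\,\mathrm{dist}^2\big(y_{\le T}(z),U\big)\le16HT\eta^2 .$$

Projection onto the first $t-1$ coordinates increases neither distances nor dimension. Lemma 6 therefore yields, for every $t$,

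$$\langle\omega_*,s_{t-1}\rangle\le4H\eta^2+16H\eta^2+\lambda dH/T\le21H\eta^2 .$$

This is (C3), so part 2 holds. The failure probabilities sum to at most $20HT|\Pi|e^{-L}=\delta$. ∎

*Proof of Theorem 4.* Work on the event of Lemma 8. In every round, $(\pi_t,w_t)$ satisfies (C1)–(C3), and $R_t\ge R_*$.

Apply Lemma 7 to the realized columns, obtaining $t$, $c$ and $\Delta$. By (C3) and $\lambda/T\le\eta^2$,

$$|D_t(\Delta)|\le\sum_z\omega_t(z)|\Delta(z)|\le\sqrt{88\lambda H}\;\eta\le19A\sqrt\Lambda\,\gamma .$$

By (C2) and $\sum_k|c_k|\le\sqrt{2T}$,

$$\Big|D_t\Big(\sum_{k<t}c_ky_k\Big)\Big|\le3\sqrt2\,\gamma .$$

Together with part 3 of Lemma 8, these give

$$|D_t(Q^{\pi_t})|\le\big(1+3\sqrt2+19A\sqrt\Lambda\big)\gamma .$$

Now apply part 1 of Lemma 8 to both $(\pi^*,w^*)$ and $(\pi_t,w_t)$:

$$J(\pi^*)-J(\pi_t)\le(R_*-R_t)+|D_*(Q^{\pi^*})|+|D_t(Q^{\pi_t})|+4\gamma\le\big(11+19A\sqrt\Lambda\big)\gamma .$$

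The final selection loses at most $2\eta\le\gamma$. Since $A\sqrt\Lambda\ge1$, we conclude that $J(\pi^*)-J(\hat\pi)\le31A\sqrt\Lambda\,\gamma$, which is the stated error. The episodes were counted in Section 7.2. ∎
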